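# Policy Gradient in Concave Cournot Games Can Follow Any Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study firms that learn by policy gradient in a Cournot market. Each firm adds exploration noise to a mean output, clips the result at zero, and moves the mean along the gradient of its expected profit. Shi and Zhang asked whether these dynamics reach the Nash equilibrium for any number of firms and any concave price function. We show that they can instead follow arbitrary dynamics. Every smooth flow entering a ball is reproduced, to any accuracy and on a manifold that attracts every initialization, by a market with a concave price, convex costs and identical Gaussian exploration. Three firms suffice for a limit cycle that attracts almost every initialization although the equilibrium is unique. Four suffice for chaos. We also determine which price functions exclude cycles for all unimodal exploration laws. As long as the price stays positive, they are exactly the linear and the exponential ones. If exploration can drive the price to zero, there are none.

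## I. Introduction

Reinforcement learning is increasingly proposed for bidding and production decisions, and a learner in a market usually faces other learners. Whether such agents settle at a Nash equilibrium is a basic question of multi-agent learning. In arbitrary general-sum games they need not [2], and limit cycles have been found numerically even in linear quadratic games [3]. One would hope that the structure of a standard market rules such behavior out.

Cournot competition with a concave price and convex costs is the natural test. The firms sell one good and interact only through total output. The equilibrium is unique [4], best responses admit a pseudo-potential [5], and continuous best-response dynamics converge for any number of firms and any adjustment speeds [6]. Gradient learning converges in strictly monotone games [7], [8], and no-regret learning in concave Cournot games is studied in [9].

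A policy gradient agent must also explore, and its random output cannot be negative. Shi and Zhang [1] formalized this as the *stochastic Cournot game*. They observed that clipping destroys the aggregative structure, so that a firm's expected profit depends on each rival's parameter separately. They stated a convergence theorem for linear prices and for two firms, observed convergence in a three-firm experiment, and left the general concave case open.

The *main contribution* of this paper is a negative answer in a strong form. With identical Gaussian exploration and identical learning rates, the long-run behavior of policy gradient in concave Cournot games is as rich as that of arbitrary differential equations. A second theorem characterizes the price functions that exclude cycles. It also shows that the linear case of [1] needs an additional hypothesis.

Universality is known for competing species [10], oligopolies with differentiated products [11] and replicator dynamics in matrix games [12]. In those settings each agent's dependence on the others can be designed separately. Here all interaction passes through one concave function of one variable. Our strategy of unfolding a degenerate equilibrium and eliminating fast variables follows Poláčik [13] and Vakulenko [14], and the use of recurrent networks to approximate flows goes back to [15]. The new ingredients are that clipped Gaussian noise produces the required degeneracy, and that it lets one price function control every pairwise interaction independently. Our second theorem parallels that of Harks and Klimm [16], where affine and exponential costs are the ones that guarantee pure equilibria in weighted congestion games.

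Section II gives the model. Section III states the theorems and outlines the argument. Sections IV and V contain the proofs, Section VI gives examples, and Section VII concludes.

## II. Problem Setup and Preliminaries

### A. Cournot Game

**Definition 1 (Cournot game).** Each of $N$ firms chooses an output $a_i\ge0$ and earns $a_ip(S)-C_i(a_i)$, where $S=\sum_j a_j$.

We use the assumptions of [1].

- **(A1)** The price $p$ is concave, strictly decreasing and twice differentiable on $[0,y_{\max}]$, with $p(0)>0$ and $p=0$ on $[y_{\max},\infty)$.
- **(A2)** Each cost $C_i$ is convex, strictly increasing and twice differentiable, with $C_i'(0)<p(0)$.

We call the region $S\ge y_{\max}$ the *price floor*. Removing the floor means letting a concave price continue to negative values.

### B. Policy Gradient Dynamics

Firm $i$ plays $a_i=(\theta_i+X_i)^+$, where the $X_i$ are independent. We call $X_i$ *admissible* if it has mean zero and a smooth density that is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. Let $J_i(\theta)$ be the expected profit of firm $i$, and write $E[\,\cdot\,;A]$ for $E[\,\cdot\,1_A]$. The policy gradient dynamics are

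$$\dot\theta_i=g_i(\theta):=\partial_iJ_i(\theta)=E\big[p(S)+a_ip'(S)-C_i'(a_i);\ a_i>0\big].\tag{1}$$

For Gaussian noise with a common variance, natural policy gradient is the same flow up to a change of time unit. A *Nash equilibrium* is a point $\theta$ at which each $\theta_i$ maximizes $J_i(\cdot,\theta_{-i})$ over $\mathbb R$.

A *cycle* is a nonconstant periodic orbit. It is *stable* if its nontrivial Floquet multipliers lie inside the unit circle. Stable cycles attract an open set and persist under $C^1$-small perturbations. Two solutions are *asymptotic* if their difference tends to zero as $t\to\infty$.

### C. Attracting Manifolds

Fix an integer $r\ge2$. We use the following form of the persistence theorem for normally hyperbolic manifolds [17], [18, Theorem 4.1].

**Proposition 1.** *Let $h:\mathbb R^d\times\mathbb R^m\to\mathbb R^m$ be smooth, with $D_zh(y,z)$ symmetric negative definite and $h(y,z_*(y))=0$ for a smooth map $z_*$. Let $B\subset\mathbb R^d$ be a closed ball and let $T\subset\operatorname{int}B\times\mathbb R^m$ be compact. If a vector field $V$ is sufficiently $C^r$-close to $(0,h)$ on a sufficiently large ball, then:*

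1. *$V$ is tangent to the graph of a $C^r$ map $z_V:B\to\mathbb R^m$, and this graph attracts exponentially in the normal directions;*
2. *$z_V\to z_*$ in $C^r(B)$ as $V\to(0,h)$;*
3. *every solution that eventually stays in $T$ is asymptotic to a solution on the graph.*

To obtain this from the theorem for compact manifolds, modify $h$ away from $B$ to make it periodic in $y$, and cut off $V-(0,h)$. The graph of $z_*$ becomes a normally attracting torus of equilibria. Negative definiteness drives $T$ into a small neighborhood of it.

## III. Dynamics of the Stochastic Cournot Game

**Definition 2.** Let $F$ be a $C^r$ vector field on a closed ball $B$, pointing strictly inward on $\partial B$. A game *realizes* $F$ if there are a $C^r$ embedding $\iota:B\to\mathbb R^N$ and a constant $c>0$ such that:

- (i) $g\circ\iota=c\,D\iota\,F$;
- (ii) every solution of (1), from any initial point in $\mathbb R^N$, is asymptotic to a solution that eventually lies in $\iota(B)$;
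- (iii) the Nash equilibria are exactly the points $\iota(y)$ with $F(y)=0$.

Thus $F$ describes all of the long-run behavior of the learners.

**Theorem 1.** *Let $\sigma,\varepsilon>0$, and let $F$ be a smooth vector field on the closed unit ball of $\mathbb R^d$ that points strictly inward on the boundary. There is a Cournot game satisfying (A1) and (A2), with $X_i\sim\mathcal N(0,\sigma^2)$ for every firm, that realizes a field $\tilde F$ with $\|\tilde F-F\|_{C^r}<\varepsilon$. Its costs are polynomials of degree at most three. The same holds with the price floor removed.*

The next theorem fixes the price function and lets the noise vary. We call $p$ *linear* or *exponential* if it has the form $A-By$ or $A-Be^{\kappa y}$ on $[0,y_{\max}]$.

**Theorem 2.** *Let $p$ satisfy (A1). Consider games with price $p$, any number of firms, costs satisfying (A2) and admissible noise.*

1. *If $p$ is linear or exponential, no such game has a cycle along which $S<y_{\max}$ almost surely.*
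2. *Otherwise, some such game has a stable cycle along which $S<y_{\max}$ almost surely.*
3. *For every $p$, some such game in which all noise densities are positive on $\mathbb R$ has a stable cycle.*

Theorem 1 follows from three lemmas. Replacing $p(y)$ and $C_i(a)$ by $\sigma p(y/\sigma)$ and $\sigma^2C_i(a/\sigma)$ rescales the flow, so we may take $\sigma=1$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $a=(u+X)^+$ with $X$ standard normal, let $E_u^+$ denote expectation conditional on $a>0$, and put

$$\begin{aligned}
M^+(u,\lambda)&=E[e^{\lambda a};a>0]=e^{\lambda u+\lambda^2/2}\Phi(u+\lambda),\\
M(u,\lambda)&=E[e^{\lambda a}]=\Phi(-u)+M^+(u,\lambda),\\
U(u,\lambda)&=E[(1+\lambda a)e^{\lambda a};a>0]=(1+\lambda u+\lambda^2)M^+(u,\lambda)+\lambda\varphi(u).
\end{aligned}\tag{2}$$

Note that $\partial_uM=\lambda M^+$. For the proof of Theorem 1, fix $\kappa=3$ and define

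$$v(u)=\frac{U(u,\kappa)}{\Phi(u)M(u,\kappa)},\qquad m_\tau(u)=E_u^+[a+\tau a^2].$$

**Lemma 1.** *There is an infinite set $\mathcal U\subset\mathbb R$ with the following property. For each $u_*\in\mathcal U$ there are $\alpha,\beta,\tau>0$ such that $D=\alpha-\beta m_\tau-v$ is nonincreasing on $\mathbb R$ and*

$$D(u_*)=D'(u_*)=D''(u_*)=0>D'''(u_*).$$

The function $D$ will be the conditional marginal profit of a small firm when the price is exponential and a large rival holds its expectation constant. Such a firm is attracted to $u_*$ from everywhere, but only at a cubic rate. A small change of the price function therefore decides what happens near $u_*$.

A *cubic network* is a vector field on $\mathbb R^n$ of the form

$$H_i(x)=(Kx)_i+b_i-\gamma_ix_i^3,\qquad K\in\mathbb R^{n\times n},\quad b_i\in\mathbb R,\quad\gamma_i>0.$$

**Lemma 2.** *Let $H$ be a cubic network on $\mathbb R^n$ and let $R$ be sufficiently large. Games with $n+1$ firms and standard Gaussian noise, satisfying (A1) and (A2), realize fields arbitrarily $C^r$-close to $H$ on $B_R=\{|x|\le R\}$. Their costs are polynomials of degree at most three, and the same holds with the floor removed.*

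**Lemma 3.** *For $F$ and $\varepsilon$ as in Theorem 1, there is a cubic network $H$ with the following property. For all large $R$, any game that realizes a field sufficiently $C^r$-close to $H$ on $B_R$ also realizes a field within $\varepsilon$ of $F$.*

Lemma 1 is used to prove Lemma 2. Lemmas 2 and 3 together give Theorem 1.

Two remarks are in order. First, part 3 of Theorem 2 contradicts the linear case of [1, Theorem 1] as stated. The integrand in (1) jumps at $a_i=0$ and at $S=y_{\max}$, and the Hessian computed in [1] omits the contributions of these jumps. Part 1 shows that linear prices do exclude cycles when the floor is not reached.

Second, the attractors we construct are small and slow compared with the market as a whole, and we give no lower bound on their size. The game in Theorem 1 depends on $\sigma$, and the noise in Theorem 2 is designed for the given price.

## IV. Proof of Theorem 1

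### A. Proof of Lemma 1

Under $E_u^+$, the variable $a$ has density proportional to $e^{ua-a^2/2}$ on $(0,\infty)$. Hence $\frac d{du}E_u^+[f(a)]=\operatorname{Cov}_u^+(f(a),a)$.

We first show that the open set $O=\{v'<0\}$ is nonempty and bounded. From (2), $M^+(0,3)>80$ and $M^+(1,3)>1000$, so

$$v(0)>\frac{20\cdot80}{80.5}>19,\qquad v(1)<\frac{13.001}{0.84}<16.$$

Thus $O\ne\emptyset$. As $u\to+\infty$, (2) gives $v'(u)\to\kappa$. For the other end, let $f(a)=(1+\kappa a)e^{\kappa a}$. Since $v=E_u^+[f]/M$ and $f'\ge2\kappa$,

$$(\log v)'\ge\frac{2\kappa\operatorname{Var}_u^+(a)}{E_u^+[f]}-\kappa\frac{M^+}{M}.$$

As $u\to-\infty$, the conditional law of $|u|a$ converges, with its moments, to the unit exponential law, and $E_u^+[f]\to1$. The first term is therefore asymptotic to $2\kappa/u^2$, while the second decays like a Gaussian tail. So $O$ is bounded.

On $O$ define $k_j=\operatorname{Cov}_u^+(a^j,a)/(-v')>0$ for $j=1,2$. If $\mu_j$ denotes the $j$th conditional central moment of $a$, then $k_2/k_1=2E_u^+[a]+\mu_3/\mu_2$, and

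$$\Big(\frac{k_2}{k_1}\Big)'=\frac{\mu_2(\mu_4-\mu_2^2)-\mu_3^2}{\mu_2^2}>0.$$

The inequality is Cauchy–Schwarz for $a-E_u^+a$ and $(a-E_u^+a)^2-\mu_2$. In particular, $k_1'$ and $k_2'$ have no common zero.

For $\tau>0$, the function $k=k_1+\tau k_2=m_\tau'/(-v')$ tends to $+\infty$ at $\partial O$. It therefore attains a positive minimum $1/\beta$ at some $u_\tau\in O$. At this point $k_2'\ne0$ and $\tau=\Theta(u_\tau)$, where $\Theta=-k_1'/k_2'$. Hence $\tau\mapsto u_\tau$ is injective. Moreover $k''=-k_2'\Theta'$ at $u_\tau$, so $k''(u_\tau)>0$ whenever $\tau$ is a regular value of $\Theta$. By Sard's theorem almost every $\tau$ is regular. Let $\mathcal U$ be the set of the corresponding points $u_\tau$.

Put $\alpha=\beta m_\tau(u_\tau)+v(u_\tau)>0$. Outside $O$ we have $D'=-\beta m_\tau'-v'<0$. On $O$ we have $D'=(-v')(1-\beta k)\le0$, with a zero of order exactly two at $u_\tau$. ∎

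### B. Proof of Lemma 2

**Step 1: the games.** Since $\mathcal U$ is infinite, we can choose distinct $u_1,\dots,u_n\in\mathcal U$ whose sums $u_i+u_j$, $i<j$, are all distinct. Let $\alpha_i,\beta_i,\tau_i,D_i$ be given by Lemma 1. Write $m_i=m_{\tau_i}$ and $\mathbf u=(u_1,\dots,u_n)$, and define $c_i>0$ by

$$c_i^2\,\Phi(u_i)D_i'''(u_i)=-6\gamma_i.$$

In Step 4 we choose $\eta\in C_c^\infty(\mathbb R)$ and numbers $\tilde\alpha_i,\tilde\beta_i$. After that we take $\delta>0$ small, and finally $L$ large. Set

$$P(y)=-e^{\kappa y}+\delta^2\eta(y),\qquad
\alpha_i^\delta=\alpha_i+\delta^2\tilde\alpha_i+\delta^3\frac{c_ib_i}{\Phi(u_i)},\qquad
\beta_i^\delta=\beta_i+\delta^2\tilde\beta_i.$$

The firms are $0,1,\dots,n$. Their costs vanish at zero, and

$$p(y)=\big(L^2+P(y-L)\big)^+,\qquad C_0'=L^2-\kappa L,\qquad C_i'(a)=L^2-\alpha_i^\delta+\beta_i^\delta(a+\tau_ia^2).$$

For small $\delta$, the function $-P^{(k)}(y)$ lies between $\frac12\kappa^ke^{\kappa y}$ and $\frac32\kappa^ke^{\kappa y}$ for $k=0,1,2$. So (A1) and (A2) hold for large $L$, and

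$$0\le L^2-p(S)\le\tfrac32e^{\kappa(S-L)},\qquad 0\le-p'(S)\le\tfrac32\kappa e^{\kappa(S-L)}.\tag{3}$$

Everything below remains valid if the positive part in the definition of $p$ is dropped.

**Step 2: the limit $L\to\infty$.** Write $\theta_0=L+\zeta$, $\vartheta=(\theta_1,\dots,\theta_n)$ and $Y=\zeta+X_0+\sum_{j\ge1}a_j$. Then $S-L=Y$ whenever $a_0>0$. We claim that

$$\begin{aligned}
g_0/L&\to h:=\kappa+E[P'(Y)],\\
g_i&\to f_i:=\Phi(\theta_i)\big(\alpha_i^\delta-\beta_i^\delta m_i(\theta_i)\big)+E[P(Y)+a_iP'(Y);a_i>0]
\end{aligned}\tag{4}$$

locally uniformly in $(\vartheta,\zeta)$, with all derivatives.

Indeed, $y_{\max}-L\to\infty$, so the integrands converge uniformly on bounded sets of $(\zeta+X_0,a_1,\dots,a_n)$. By (3) they have an exponential bound independent of $L$. The expectations are Gaussian convolutions, so derivatives can be placed on the Gaussian density, and dominated convergence applies.

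Now let $\Omega$ be a set on which $\zeta$ is bounded and $\theta_1,\dots,\theta_n$ are bounded above. On $\Omega$ the same variables have uniformly bounded exponential moments, also conditionally on $a_i>0$. Hence $g_0/L-h$ and $(g_i-f_i)/\Phi(\theta_i)$ tend to zero uniformly on $\Omega$. With

$$Z=E[e^{\kappa Y}]=e^{\kappa\zeta+\kappa^2/2}\prod_{j\ge1}M(\theta_j,\kappa),$$

we obtain

$$\frac{g_0}L=\kappa(1-Z)+o(1),\qquad \frac{g_i}{\Phi(\theta_i)}=D_i(\theta_i)+v(\theta_i)(1-Z)+o(1).\tag{5}$$

Here $o(1)$ is uniformly small on $\Omega$, and $C^1$-small on compact sets, when $\delta$ is small and $L$ is large. Let $\zeta_0(\vartheta)$ be the solution of $Z=1$.

**Step 3: global attraction.** We show that, for small $\delta$ and large $L$, every solution eventually stays in any prescribed neighborhood of $(\mathbf u,\zeta_0(\mathbf u))$.

For $i\ge1$, (3) gives $g_i\le\Phi(\theta_i)(\alpha_i^\delta-\beta_i^\delta m_i(\theta_i))$. So there is a constant $\bar u$, independent of $\delta$ and $L$, with $g_i\le-1$ whenever $\theta_i\ge\bar u$.

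The integrand of $g_0$ is always at most $\kappa L$. Suppose $\zeta\ge1$ and $X_0\ge0$. Off the floor, $a_0p'(S)\le-\frac12\kappa e^\kappa L\le-4\kappa L$. On the floor, $p(S)-L^2=-L^2\le-4\kappa L$. The integrand is then at most $-3\kappa L$, and so $g_0\le-\kappa L$ whenever $\zeta\ge1$.

Solutions are thus bounded above. Since $g$ is bounded on sets that are bounded above, they exist for all $t\ge0$. They eventually satisfy $\zeta\le1$ and $\theta_i\le\bar u$ for all $i\ge1$.

When all $\theta_i\le\bar u$, (3) gives

$$\frac{g_0}{\Phi(\theta_0)}\ge\kappa L-\tfrac32M(\bar u,\kappa)^n\,E_{\theta_0}^+\big[(1+\kappa a)e^{\kappa(a-L)}\big].$$

The last expectation increases with $\theta_0$. By (2), at fixed $\zeta$ it is asymptotic to $\kappa Le^{\kappa\zeta+\kappa^2/2}$ as $L\to\infty$. So there is a constant $\underline\zeta$ with $g_0\ge\frac12\kappa L\,\Phi(\theta_0)$ whenever $\zeta\le\underline\zeta$. Every solution therefore eventually stays in

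$$\Omega=\{\underline\zeta\le\zeta\le1,\ \theta_i\le\bar u\text{ for }i\ge1\}.$$

On $\Omega$ the functions $Z$, $v(\theta_i)$ and $D_i(\theta_i)$ are bounded. By (5),

$$\frac d{dt}\log Z=\kappa g_0+\kappa\sum_{j\ge1}\frac{M^+}{M}(\theta_j,\kappa)\,g_j=\kappa^2L\,(1-Z+o(1)).$$

So eventually $Z=1+o(1)$, and then $\dot\theta_i=\Phi(\theta_i)(D_i(\theta_i)+o(1))$. The claim follows because $D_i$ is nonincreasing and vanishes only at $u_i$.

**Step 4: choosing the interactions.** We have $\partial_\zeta h=E[P''(Y)]<0$, and $h$ decreases from $\kappa$ to $-\infty$. So $h=0$ has a unique smooth solution $\zeta_\delta(\vartheta)=\zeta_0(\vartheta)+O(\delta^2)$. On its graph, $1-Z=-\delta^2E[\eta'(Y)]/\kappa$. Substituting in (4) gives

$$f_i(\vartheta,\zeta_\delta)=\Phi(\theta_i)D_i(\theta_i)+\delta^2\Lambda_i(\vartheta)+\delta^3c_ib_i\frac{\Phi(\theta_i)}{\Phi(u_i)}+O(\delta^4),\tag{6}$$

where $\Lambda_i=\Phi(\theta_i)(\tilde\alpha_i-\tilde\beta_im_i(\theta_i))+\Gamma_i[\eta]$ and

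$$\Gamma_i[\eta](\vartheta)=\Big(E[\eta(Y)+a_i\eta'(Y);a_i>0]-\frac{\Phi(\theta_i)v(\theta_i)}\kappa E[\eta'(Y)]\Big)\Big|_{\zeta=\zeta_0(\vartheta)}.$$

The key fact is that the single function $\eta$ controls all cross effects independently.

**Proposition 2.** *The linear map $\eta\mapsto\big(\partial_j\Gamma_i[\eta](\mathbf u)\big)_{i\ne j}$ from $C_c^\infty(\mathbb R)$ to $\mathbb R^{n(n-1)}$ is onto.*

*Proof.* Suppose $\sum_{i\ne j}t_{ij}\,\partial_j\Gamma_i[\eta](\mathbf u)=0$ for all $\eta$. We show that all $t_{ij}$ vanish. By a cutoff and dominated convergence, the relation extends to $\eta(y)=e^{\lambda y}$ with $\lambda>0$. For this function,

$$\Gamma_i=\Big(\frac UM(\theta_i,\lambda)-\frac\lambda\kappa\Phi(\theta_i)v(\theta_i)\Big)\Psi,\qquad \Psi=e^{\lambda\zeta_0(\vartheta)+\lambda^2/2}\prod_jM(\theta_j,\lambda).$$

Put $w_j(\lambda)=\Phi(-u_j)/M(u_j,\lambda)$. From (2) and $E_u^+[a]=u+\varphi(u)/\Phi(u)$, we find at $\vartheta=\mathbf u$ that

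$$\partial_j\Psi=\lambda\Psi\,(1+\partial_j\zeta_0-w_j),\qquad \frac UM(u_i,\lambda)=1+\lambda u_i+\lambda^2-Q_iw_i,$$

where $Q_i(\lambda)=1+\lambda^2-\lambda E_{-u_i}^+[a]$. After division by $\lambda\Psi$, the relation becomes

$$A_0+\sum_iA_iw_i+\sum_{i<j}(t_{ij}Q_i+t_{ji}Q_j)\,w_iw_j=0,$$

with polynomials $A_0,\dots,A_n$ in $\lambda$.

As $\lambda\to\infty$, we have $w_i\sim\Phi(-u_i)e^{-\lambda u_i-\lambda^2/2}$. By the choice of the $u_i$, the ratio of any two of the functions $1$, $w_i$, $w_iw_j$ $(i<j)$ tends to $0$ or $\infty$ at least exponentially fast. All the polynomial coefficients must therefore vanish, and in particular $t_{ij}Q_i+t_{ji}Q_j=0$. Since $E_u^+[a]$ is strictly increasing in $u$, the polynomials $Q_i$ and $Q_j$ are linearly independent. Hence $t_{ij}=t_{ji}=0$. ∎

Choose $\eta$ so that $\partial_j\Lambda_i(\mathbf u)=c_iK_{ij}/c_j$ for $i\ne j$. The Wronskian of $\Phi$ and $\Phi m_i$ is $\Phi^2m_i'>0$. We can therefore choose $\tilde\alpha_i,\tilde\beta_i$ so that also $\Lambda_i(\mathbf u)=0$ and $\partial_i\Lambda_i(\mathbf u)=K_{ii}$.

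**Step 5: the invariant manifold.** Write $\theta_i=u_i+c_i\xi_i$, and let $F^\delta(\xi)$ be the field (6) in these coordinates. It is smooth in $(\xi,\delta)$, and

$$F_i^\delta(\xi)=-\gamma_i\xi_i^3+\delta^2(K\xi)_i+\delta^3b_i+O\big((|\xi|+\delta)^4\big).$$

Hence $\delta^{-3}F^\delta(\delta x)\to H(x)$ in $C^r(B_R)$ as $\delta\to0$. There are also constants $\rho,c,C>0$ such that, for $|\xi|\le\rho$ and small $\delta$,

$$\xi\cdot F^\delta(\xi)\le-c|\xi|^4+C(\delta^2|\xi|^2+\delta^3|\xi|).$$

If $R$ is large, the right side is negative for $R\delta\le|\xi|\le\rho$.

Fix a small $\delta$. By Step 3, for large $L$ every solution eventually stays in $T=\{|\xi|\le\rho/2,\ \underline\zeta\le\zeta\le1\}$. By (4), the field $g/L$ converges to $(0,h)$ in the coordinates $(\xi,\zeta)$. Proposition 1 gives an invariant graph over $\{|\xi|\le\rho\}$, and every solution is asymptotic to one on this graph.

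The field induced by $g$ on the graph tends to $F^\delta$ in $C^r$ as $L\to\infty$. For large $L$, solutions on the graph therefore enter $\{|\xi|\le R\delta\}$ and remain there. Parametrizing this part of the graph by $x=\xi/\delta$ gives (i) and (ii) of Definition 2, with time factor $\delta^2$.

**Step 6: equilibria.** A Nash equilibrium is a zero of $g$, and by (ii) every zero lies on the graph. It remains to show that every zero is a Nash equilibrium. By Step 3, zeros are close to $(\mathbf u,\zeta_0(\mathbf u))$.

Start at a zero and vary only $\theta_i$, where $i\ge1$. For $\theta_i\ge\bar u$ we have $g_i<0$. For $\theta_i\le\bar u$, (5) shows that $g_i/\Phi(\theta_i)$ is uniformly close, and $C^1$-close near $u_i$, to

$$D_i(\theta_i)+v(\theta_i)\Big(1-\frac{M(\theta_i,\kappa)}{M(u_i,\kappa)}\Big).$$

This function has negative derivative at $u_i$. Outside any neighborhood of $u_i$ it has the sign of $u_i-\theta_i$ and is bounded away from zero. So $g_i$ changes sign exactly once, from positive to negative, and the zero maximizes $J_i$.

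For firm $0$, Step 3 gives $g_0>0$ for $\zeta\le\underline\zeta$ and $g_0<0$ for $\zeta\ge1$. In between, $g_0$ is strictly decreasing in $\zeta$ by (5). This proves (iii). ∎

### C. Proof of Lemma 3

Let $B$ be the unit ball. Using a cutoff, extend $F$ smoothly to $\mathbb R^d$ so that $F(y)=-y$ for large $|y|$ and $y\cdot F(y)<0$ for $|y|\ge1$. There are then $c>0$ and $a\in(0,\frac14)$ with $y\cdot F(y)\le-2c|y|^2$ for $|y|^2\ge1-2a$.

Let $s$ be the inverse of $z\mapsto z+z^3$. Its derivatives of order at least two are bounded and integrable. We need a weighted form of the universal approximation theorem, which follows from a standard Fourier argument (see [19]).

Let $\mathcal X$ be the closure of the complex span of the functions $s(\ell(y))$, with $\ell$ affine, in the norm

$$\|f\|_{C^r(B)}+\sup_y\frac{|f(y)|}{1+|y|}.$$

A uniformly bounded sequence that converges in $C^r_{\rm loc}$ converges in this norm. Second difference quotients thus show that $s''(w\cdot y+b)\in\mathcal X$. Choose $\omega\ne0$ with $\widehat{s''}(\omega)\ne0$. Truncation and Riemann sums show that $\mathcal X$ contains

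$$\int s''(w\cdot y+b)e^{-i\omega b}\,db=\widehat{s''}(\omega)\,e^{i\omega w\cdot y}$$

for every $w$. By Fourier inversion, $\mathcal X$ contains $C_c^\infty(\mathbb R^d)$.

Apply this to the components of $F(y)+y$ and take real parts. We obtain vectors $\mathbf v_k$ and affine functions $\ell_k$ such that

$$\hat F(y)=-y+\sum_{k=1}^m\mathbf v_k\,s(\ell_k(y))$$

is within $\varepsilon/2$ of $F$ in $C^r(B)$ and satisfies $y\cdot\hat F(y)\le-c|y|^2$ for $|y|^2\ge1-2a$.

For small $\nu>0$, let $H$ be the cubic network

$$\dot y=-y+\sum_k\mathbf v_kz_k-\nu\,(y_1^3,\dots,y_d^3),\qquad \nu\dot z_k=\ell_k(y)-z_k-z_k^3.$$

Put $s_k=s(\ell_k(y))$, $e_k=z_k-s_k$ and $W=|y|^2+|e|^2$. We have $\nu\dot z_k=-(1+z_k^2+z_ks_k+s_k^2)e_k$ and $z_k^2+z_ks_k+s_k^2\ge e_k^2/4$. Since $s'$ is bounded, there is $C$ independent of $\nu$ with

$$\tfrac12\dot W\le y\cdot\hat F(y)+C|e|(1+|y|+|e|)-\frac{|e|^2}\nu+\Big[C\nu|e||y|^3-\nu\sum_iy_i^4-\frac1{4\nu}\sum_ke_k^4\Big].$$

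For small $\nu$ the bracket is nonpositive by Young's inequality. If $|y|^2\ge1-2a$, the other terms are bounded by a negative definite quadratic form in $(|y|,|e|)$. If $|y|^2<1-2a$ and $W\ge1-a$, then $|e|^2\ge a$ and the term $-|e|^2/\nu$ dominates. So $\dot W<0$ whenever $W\ge1-a$.

On a large ball $B_R$ this strict inequality persists for all fields $\tilde H$ close to $H$. All their solutions thus eventually stay in the compact set $T=\{W\le1-a\}\subset\operatorname{int}B\times\mathbb R^m$.

As $\nu\to0$, the field $\nu H$ tends to $(0,h)$, where $h_k=\ell_k(y)-z_k-z_k^3$. Take $\nu$ small and then $\tilde H$ close to $H$, and apply Proposition 1 to $\nu\tilde H$. We obtain an invariant graph over $B$, $C^r$-close to $z_k=s(\ell_k(y))$, such that every solution of $\tilde H$ is asymptotic to one on the graph. In particular, the graph contains all zeros of $\tilde H$.

The induced field $\tilde F$ is as close to $\hat F$ as we wish, so it points inward and is within $\varepsilon$ of $F$. Composing the graph map with an embedding that realizes $\tilde H$ gives one that realizes $\tilde F$. ∎

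## V. Proof of Theorem 2

### A. Linear and Exponential Prices

Suppose $S<y_{\max}$ almost surely along a periodic solution. If $p=A-By$, then along it $g=\nabla\Pi$, where

$$\Pi=E\Big[AS-\tfrac B2\Big(S^2+\sum_ia_i^2\Big)-\sum_iC_i(a_i)\Big]$$

is the expectation of the usual potential [20]. So the solution is constant.

Now let $p=A-Be^{\kappa y}$, where (A1) forces $B,\kappa>0$. A firm with $\Pr(a_i>0)=0$ has $g_i=0$ whatever the others do. It never moves, and we discard it. For the remaining firms, $M_i(\theta_i)=E[e^{\kappa a_i}]$ has positive derivative. With $Z=\prod_jM_j$, we have $g_i=V_i(\theta_i)(\phi_i(\theta_i)-Z)$, where

$$V_i=\frac{B\,E[(1+\kappa a_i)e^{\kappa a_i};a_i>0]}{M_i}>0,\qquad \phi_i=\frac{E[A-C_i'(a_i);a_i>0]}{V_i}.$$

Following the pseudo-potential construction of [5], put $\Pi=\sum_i\int^{\theta_i}\phi_i\,d\log M_i-Z$. Then $\partial_i\Pi=(M_i'/M_i)(\phi_i-Z)$ is a positive multiple of $g_i$. So $\Pi$ increases strictly along nonconstant solutions, which proves part 1.

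### B. Choosing the Background Output

Let $q=-p'$ on $[0,y_{\max})$ and $q=0$ beyond. This function is bounded, and it is positive and continuous on $(0,y_{\max})$. The price is linear or exponential exactly when $\log q$ is affine there.

We use $m$ background firms to position total output. Let $\xi_1,\dots,\xi_m$ be independent, with a common even admissible density supported in $[-\nu,\nu]$, and let $\bar\xi$ be their average. For $y>\nu$, define the smooth functions $\bar p(y)=E[p(y+\bar\xi)]$ and $\bar q=-\bar p'$. We claim that there are $\nu$, $m$ and $y_0\in(\nu,y_{\max}]$ with

$$\bar q(y_0)>0,\qquad(\log\bar q)''(y_0)\ne0,\qquad m\,\bar p(y_0)>2y_{\max}\sup q.\tag{7}$$

*Case 1: $\log q$ is not affine.* Choose a compact interval $I\subset(0,y_{\max})$ on which it is not affine, and choose $\nu$ with $I\subset(\nu,y_{\max}-\nu)$. As $m\to\infty$, we have $\bar q\to q$ and $\bar p\to p$ uniformly on $I$. So (7) holds at some $y_0\in I$ for large $m$. In this case $y_0+\nu<y_{\max}$.

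*Case 2: $q=Be^{\kappa y}$ on $(0,y_{\max})$, with $\kappa\ge0$.* Take $\nu=y_{\max}/4$ and $I=[y_{\max}/2,y_{\max}]$. The function

$$e^{-\kappa y}\bar q(y)=B\,E[e^{\kappa\bar\xi};\ \bar\xi<y_{\max}-y]$$

is positive on $I$, constant on its left half, and smaller at its right end. So $\log\bar q$ is not affine on $I$. Also $\bar p\ge B\,E[(-\bar\xi)^+]$ on $I$, and this bound has order $m^{-1/2}$ by the central limit theorem. Again (7) holds for large $m$.

### C. Three Small Firms

We choose compactly supported admissible variables $W_1,W_2,W_3$ with densities $w_i$. Write

$$\pi_i=\Pr(W_i>0),\qquad \mu_i=E[W_i\mid W_i>0],\qquad \chi_i=(1-\pi_i)\mu_i.$$

We require that

$$2w_i(0)\mu_i<2\pi_i-\pi_i^2,\quad\text{and the three points }(\mu_i,\chi_i)\text{ are not collinear}.\tag{8}$$

Let $w_1$ be an even smoothing of the uniform density on $[-1,1]$, for which the inequality reads $\frac12<\frac34$. Let $W_2=2W_1$. Obtain $w_3$ by a small perturbation of $w_1$, supported where $w_1'\ne0$, that preserves mass and mean but makes $\pi_3\ne\frac12$. The first two points are distinct and lie on the line $\chi=\mu/2$, while the third does not. So (8) holds.

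Firms $i=1,2,3$ have noise $sW_i$, with $s>0$ small, and constant marginal costs $c_i$. Background firms $l=4,\dots,m+3$ have noise $\xi_{l-3}/m$. The base point $\theta^\circ$ is given by $\theta_i^\circ=0$ and $\theta_l^\circ=y_0/m$, and expectations below are taken there. The background marginal costs are

$$C_l'(a)=c_l\,e^{La}/E[e^{La_l}],\qquad L>0.$$

All constants $c_i,c_l$ are determined by $g(\theta^\circ)=0$, and they do not depend on $L$. As $s\to0$, we have $c_i\to\bar p(y_0)<p(0)$. Since $0<a_l\le2y_{\max}/m$, (7) shows that $c_l$ tends to a limit in $(0,\bar p(y_0)]$. Hence (A2) holds for small $s$ and every $L$.

Let $G=Dg(\theta^\circ)$. The parameter $L$ enters $G$ only through a term $-Lc_l$ in $G_{ll}$. Put $T=a_1+a_2+a_3$, and evaluate $\bar q$ and $\bar q'$ at $y_0+T$ inside expectations. For distinct $i,j\le3$,

$$G_{ij}=-E[\bar q+a_i\bar q';\ a_i,a_j>0],\qquad G_{ii}=\frac{w_i(0)}s\,b_i-E[2\bar q+a_i\bar q';\ a_i>0].\tag{9}$$

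The first term of $G_{ii}$ comes from the jump at $a_i=0$. In it,

$$b_i=E[\bar p(y_0+T-a_i)]-c_i=2s\mu_i\bar q(y_0)+O(s^2)>0$$

is the expected profit on the firm's first unit. By (8), as $s\to0$,

$$G_{ij}\to-\bar q(y_0)\pi_i\pi_j,\qquad \lim G_{ii}<-\bar q(y_0)\pi_i^2.\tag{10}$$

We next compare the two cyclic products of the $G_{ij}$. Let $k_1=\bar q'/\bar q$ and $k_2=\bar q''/\bar q$ at $y_0$, and let $E_{ij}$ denote expectation conditional on $a_i,a_j>0$. Taylor's formula gives

$$\frac{-G_{ij}}{\bar q(y_0)\pi_i\pi_j}=1+k_1E_{ij}[T+a_i]+\tfrac12k_2E_{ij}\big[(T+a_i)^2-a_i^2\big]+O(s^3).$$

Call an expression *separable* if it is a function of $i$ plus a function of $j$. The mean $E_{ij}[T+a_i]=E[T]+s(\mu_i+\chi_i+\chi_j)$ is separable. By independence, so are $E_{ij}[a_i^2]$ and the conditional variance of $T+a_i$. Therefore

$$\log(-G_{ij})=\text{separable}+s^2(k_2-k_1^2)(\mu_i+\chi_i)\chi_j+O(s^3).$$

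Separable and symmetric terms cancel between the two products, which leaves

$$\log\frac{G_{12}G_{23}G_{31}}{G_{21}G_{32}G_{13}}=s^2(\log\bar q)''(y_0)\sum_{(i,j)}(\mu_i\chi_j-\mu_j\chi_i)+O(s^3).$$

The sum runs over $(1,2),(2,3),(3,1)$ and is twice the signed area of the triangle in (8). So for small $s>0$,

$$\Delta:=\Big(\sqrt{|G_{12}G_{23}G_{31}|}-\sqrt{|G_{21}G_{32}G_{13}|}\Big)^2>0.$$

### D. Creating the Cycle

Define $\omega_1,\omega_2,\omega_3>0$ by $\omega_i\omega_j=\sqrt{G_{ij}G_{ji}}$ for $i\ne j$. Let $\mathcal A$ be the $3\times3$ matrix with off-diagonal entries $G_{ij}$ and diagonal entries $-\omega_i^2$. Comparison with the rank-one matrix $-\omega\omega^\top$ gives

$$\det(\lambda I-\mathcal A)=\lambda^2(\lambda+|\omega|^2)+\Delta.$$

This cubic has exactly one real root, which is simple and lies below $-|\omega|^2$. The other two roots are nonreal, with real part $\rho_0>0$. As $s\to0$, we have $\Delta\to0$, $\rho_0\to0$ and $\omega_i^2\to\bar q(y_0)\pi_i^2$. By (10) we can fix $s$ so small that

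$$\mathcal A_{ii}-\rho_0>G_{ii},\qquad i=1,2,3.\tag{11}$$

Let $e$ and $\ell$ be right and left eigenvectors for one nonreal eigenvalue, normalized by $\sum_i\ell_ie_i=1$. Choose $k$ with $\operatorname{Re}(\ell_ke_k)>0$, and consider

$$\dot x_i=(\mathcal Ax)_i-\rho x_i-1_{\{i=k\}}x_i^3,\qquad i=1,2,3.\tag{12}$$

At $\rho=\rho_0$ a simple pair of eigenvalues crosses the imaginary axis transversally, and the third eigenvalue is negative. There are no quadratic terms, so the first Lyapunov coefficient is a positive multiple of $-|e_k|^2\operatorname{Re}(\ell_ke_k)<0$. By the Hopf bifurcation theorem [21, Chapters 3 and 5], system (12) has a stable cycle for $\rho$ slightly below $\rho_0$, and the cycle shrinks to the origin as $\rho\uparrow\rho_0$.

Fix $\rho$ close enough to $\rho_0$. By (11) there are even, nonnegative functions $\psi_i\in C_c^\infty(\mathbb R)$, nonincreasing on $[0,\infty)$, with

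$$b_i\psi_i(x)=\mathcal A_{ii}-\rho-G_{ii}-3\cdot1_{\{i=k\}}x^2$$

on an open interval containing $0$ and all coordinates of the cycle. Consider the system on $\mathbb R^{m+3}$ given by

$$\dot x_i=(Gx)_i+b_i\int_0^{x_i}\psi_i\quad(i\le3),\qquad \dot x_l=(Gx)_l\quad(l\ge4).\tag{13}$$

Divided by $L$, this field tends to $(0,(-c_lx_l)_l)$ as $L\to\infty$. By Proposition 1 it has an attracting graph tending to $\{x_l=0\text{ for all }l\ge4\}$. Near the cycle, the induced field tends to (12). So we can fix $L$ for which (13) has a stable cycle.

It remains to produce (13) from a game. For $i\le3$, replace the density $f_i$ of $sW_i$ by

$$f_i^\epsilon(x)=\Big(1-\epsilon\int\psi_i\Big)f_i(x)+\psi_i(x/\epsilon),$$

which is admissible for small $\epsilon>0$. Readjust $c_i$ and $c_l$ so that the new field $g^\epsilon$ vanishes at $\theta^\circ$. The adjustments tend to zero with $\epsilon$, so (A2) still holds.

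After averaging over the background noise, all marginal profits are smooth functions of $a_1,a_2,a_3$ and the background means. As in (9), each entry of $Dg^\epsilon$ near $\theta^\circ$ is therefore the expectation of a bounded function of the three small firms' outputs. The only exception is the jump term in $\partial_ig_i^\epsilon$ for $i\le3$, which is $f_i^\epsilon(-\theta_i)$ times the expected profit on the first unit.

At $\theta=\theta^\circ+\epsilon x$, the laws of those outputs converge in total variation to the original ones, while $f_i^\epsilon(-\epsilon x_i)\to f_i(0)+\psi_i(x_i)$. Hence, locally uniformly in $x$,

$$Dg^\epsilon(\theta^\circ+\epsilon x)\to G+\operatorname{diag}\big(b_1\psi_1(x_1),b_2\psi_2(x_2),b_3\psi_3(x_3),0,\dots,0\big).$$

Since $g^\epsilon(\theta^\circ)=0$, the field $\epsilon^{-1}g^\epsilon(\theta^\circ+\epsilon x)$ converges to (13) in $C^1_{\rm loc}$. The game thus has a stable cycle for small $\epsilon$. In Case 1, along this cycle $S\le y_0+\nu+O(s)+O(\epsilon)$, which is below $y_{\max}$ if $s$ and then $\epsilon$ were taken small. This proves part 2.

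Finally, in either case, mix each noise law with a standard Gaussian of small weight. The new laws are admissible and have positive densities. The field is a polynomial in the weight with smooth coefficients, so the stable cycle persists. This proves part 3. ∎

## VI. Cournot Game Examples

The following examples are consequences of the results above.

**G1: three firms that almost never converge.** Apply Lemma 2 to

$$\dot x_1=x_1-x_2-x_1^3,\qquad \dot x_2=x_1+x_2-x_2^3.$$

In polar coordinates,

$$\dot\varrho=\varrho-\varrho^3(\cos^4\phi+\sin^4\phi),\qquad \dot\phi=1+\tfrac14\varrho^2\sin4\phi.$$

The origin is a hyperbolic source. Every other solution enters the annulus $0.9\le\varrho^2\le2.1$, where $\dot\phi>0$ and the divergence $2-3\varrho^2$ is negative. By the Poincaré–Bendixson theorem and area contraction, the annulus contains exactly one cycle. It is stable and attracts the whole annulus. These properties survive $C^1$-small perturbations on $B_R$.

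We obtain a three-firm game with identical Gaussian exploration and a unique Nash equilibrium, whose stable manifold is a curve. From every initialization in $\mathbb R^3$ off that curve, policy gradient converges to the same limit cycle.

**G2: four firms and chaos.** Wilczak [22] gave a computer-assisted proof of symbolic dynamics for the Michelson system $\dot x=y$, $\dot y=z$, $\dot z=1-y-x^2/2$. The proof verifies covering relations for a Poincaré map, and these persist under $C^1$-small perturbations. Replace $x^2$ by $w^2$, where $w=x+\nu z$ and $\nu>0$ is small. The system becomes

$$\dot x=y,\qquad\dot y=(w-x)/\nu,\qquad\dot w=y+\nu(1-y-w^2/2).$$

Subtract $\gamma(x^3,y^3,w^3)$ with $\gamma>0$ small, and translate $w$ to remove the quadratic term. The result is a cubic network. By Lemma 2, some four-firm game with identical Gaussian exploration has the same symbolic dynamics.

Without the floor, the numbers of firms in G1 and G2 are the smallest possible. In that case $\partial_jg_i=E[p'(S)+a_ip''(S);a_i,a_j>0]\le0$ for $j\ne i$, so (1) is a competitive system. Bounded solutions of planar competitive systems converge, and in three dimensions the flow on a compact limit set is equivalent to a planar one [23, Chapter 3].

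**G3: many equilibria and strange attractors.** Theorem 1 with $d=1$ gives stochastic games with any prescribed odd number of Nash equilibria, although the underlying Cournot game has only one. Hyperbolic attractors persist under $C^1$-small perturbations, so every hyperbolic attractor of a field $F$ as in Theorem 1 also occurs, up to orbit equivalence.

**G4: the prices tested in [1].** The price $1-y^2$ gave convergence in the three-firm experiment of [1]. By Theorem 2, with other firms and other admissible noise it supports a stable cycle that never meets the floor. The price $1-y$ supports a stable cycle too, but only if the floor is reached with positive probability.

## VII. Conclusion

Concave prices and convex costs give a Cournot market a unique equilibrium, but they exclude no robust long-run behavior of policy gradient with clipped Gaussian exploration. Away from the price floor, linear and exponential prices are the only ones that exclude cycles for all costs and all unimodal exploration laws. Our results concern the exact gradient flow with a fixed exploration law. It remains open how large the attractors can be relative to the market, and what happens when firms also learn their variances.
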